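# How Task Directions Share Memory in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear recurrent neural network (LRNN) is the standard solvable model of learned memory. Its theory splits a task into independent directions and gives each direction its own hidden dimensions. Earlier work showed that gradient flow preserves this split, even for temporally correlated inputs. We ask whether the best network of a given width respects it, and reach three findings. (1) It need not. Correlation alone can turn the best split network into a saddle point, with a descent direction that rotates two task directions into each other. (2) The split is nevertheless nearly optimal. Allowing a factor $1+\eta$ more width, a split network comes within a factor $1+1/(\eta(1-\varrho^2))$ of the best error, where $\varrho$ is the maximal correlation between the input's past and future. This holds for every task and any number of directions, and the dependence on $\varrho$ is sharp for $\eta<1/2$. (3) The exact optimum is uncomputable. No algorithm can approximate, to arbitrary accuracy, the best error per copy on many independent copies of a task at a given width per copy. This is true for white inputs and for every fixed regular input covariance.

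## Introduction

A recurrent network with few hidden dimensions has to choose what to remember. A central aim of the theory of linear networks is to predict that choice from the statistics of the data (Saxe, McClelland, and Ganguli 2014; Proca et al. 2025). Fokam, Akpevwoghene, and Dawson (2026) brought temporally correlated inputs into this theory. They found that correlation changes both the memory a hidden dimension keeps and the number of hidden dimensions a task needs.

All of these analyses work one task direction at a time. The weights start aligned with the task, gradient flow keeps them aligned, and the network becomes a collection of scalar networks. For feedforward networks with whitened inputs this loses nothing at the optimum, because the best low-rank approximation of a diagonal matrix can be chosen diagonal. Recurrent networks have had no such guarantee. Fokam et al. observe numerically that an unrestricted network reaches the aligned optimum on one task with two directions. In general, a hidden dimension might serve several directions at once, and scalar theory would miss it.

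We settle this question in both its approximate and its exact form. Approximately, scalar theory is right, and a single statistic of the input controls its accuracy. Exactly, it is wrong, and no computable correction repairs it in the limit of many directions.

**Our contributions.**

1. We show that correlation can make sharing strictly better on the geometric tasks of earlier work, where white inputs never do (Proposition 1).
2. We prove a direct-sum theorem for recurrent memory. Its constants are independent of the task, the width and the number of directions, and an example matches its dependence on correlation (Theorem 1).
3. We prove that the optimal trade-off between width and error is uncomputable in the limit of many directions (Theorem 2). The proof encodes the halting problem through the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

## Mathematical Setup

### The Task

Write $x_k\in\mathbb R^N$ for the input $k$ steps before the readout, $0\le k<T$, and $y\in\mathbb R^N$ for the target. The length $T$ may be infinite. We use the data model of Fokam et al., written in the task's singular basis.

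**Assumption 1 (independent directions):** $\mathbb E[yx_k^\top]=\operatorname{diag}(s_{1,k},\dots,s_{N,k})$.

**Assumption 2 (stationary inputs):** $\mathbb E[x_kx_l^\top]=C_{k-l}I$ with $C_0=1$. The $C_k$ are the Fourier coefficients of a spectral density $\Phi$ on the unit circle.

The best linear predictor is diagonal. Its entry $g_\alpha$, the *Wiener filter* of direction $\alpha$, solves $\sum_l C_{k-l}g_{\alpha,l}=s_{\alpha,k}$. A task can therefore be specified by its demands $s$ or by $G=\operatorname{diag}(g_\alpha)$.

We identify a sequence $F_k$ with the function $F(z)=\sum_kF_kz^k$. Matrices carry the Frobenius norm $\|\cdot\|$. For functions,
$$
\|F\|^2=\int\|F(z)\|^2,\qquad \|F\|_\Phi^2=\int\|F(z)\|^2\,\Phi(z),
$$
with normalized arc length on the circle.

The *maximal correlation* $\varrho$ is the supremum of the correlation between a linear function of the inputs up to some time and a linear function of the later inputs. It is $0$ for white inputs and $|\rho|$ for the AR(1) covariance $C_k=\rho^{|k|}$.

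### The Architecture

A network of width $m$ has real weights $W_x\in\mathbb R^{m\times N}$, $W_h\in\mathbb R^{m\times m}$ and $W_y\in\mathbb R^{N\times m}$. It outputs
$$
\hat y=\sum_{k<T}W_kx_k,\qquad W_k=W_yW_h^kW_x .
$$
For $T=\infty$ we require *stability*, meaning that $W_h$ has spectral radius below one. For finite $T$ the weights are unrestricted.

A network is *decoupled* if it is a direct sum of $N$ scalar networks, one per direction. Their widths are arbitrary and may be zero. This class contains the aligned networks of earlier work, including those with a feedthrough dimension.

### The Objective Function

The squared error $\mathbb E\|y-\hat y\|^2$ exceeds that of the Wiener filter by
$$
\mathcal E(W)=\|W-G\|_\Phi^2 ,
$$
with both series cut off at length $T$. Let $E(m)$ be the infimum of $\mathcal E$ over networks of width at most $m$. Let $E^{\rm dec}(m)$ be the infimum over decoupled ones.

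To describe many directions, take $q$ independent copies of the task, with Wiener filter $G\otimes I_q$. Let $E_q(m)$ be the infimum of the error at width at most $qm$, divided by $q$. Networks can be placed side by side, so $qE_q(m)$ is subadditive in $q$. The *error per copy* therefore has a limit,
$$
E_\infty(m)=\lim_{q\to\infty}E_q(m)=\inf_qE_q(m).
$$

## Findings

We first compare $E$ with $E^{\rm dec}$, and then turn to $E_\infty$. Appendices A through D contain the proofs.

### Correlation Makes Directions Share Memory

Take the geometric demand $s_k=\lambda^k$. Fokam et al. show that an aligned hidden dimension has a memoryless equilibrium on the boundary $\lambda=C_1$, whatever the correlations at longer lags. With two directions, those longer lags can open a way out that no aligned network can take.

**Proposition 1 (sharing through rotation).** *Let $3\le T\le\infty$.*

*(a) For white inputs and demands $s_{\alpha,k}=\sigma_\alpha\lambda_\alpha^k$ with $|\lambda_\alpha|<1$, we have $E(m)=E^{\rm dec}(m)$ at every width.*

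*(b) Let $N=m=2$, and give both directions the demand $\lambda^k$ with $\lambda=C_1$. Suppose the partial autocorrelation at lag two satisfies*
$$
\frac{C_2-C_1^2}{1-C_1^2}>\frac12 .
$$
*Then the memoryless network $W_h=0$, $W_x=W_y=I$ is a strict saddle. The error falls along a path on which $W_h$ is a scaled rotation of the two directions.*

*(c) Suppose in addition that $C_{2k}=\kappa^{|k|}$, that odd lags vanish, and that $1/2<\kappa\le1/\sqrt2$. Then this saddle is a best decoupled network, and $E(2)<E^{\rm dec}(2)$.*

The directions are uncorrelated, and neither carries linear information about the other's target. They mix because doing so uses the width better.

### Correlation Bounds What Sharing Is Worth

One might expect this advantage to grow with the number of directions available for mixing. The first theorem bounds it uniformly.

**Theorem 1 (the direct-sum bound).** *Let $T=\infty$ and $\varrho<1$. For every task, every $N$, every width $m$ and every $\eta>0$,*
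$$
E^{\rm dec}\big(\lfloor(1+\eta)m\rfloor\big)\le\Big(1+\frac1{\eta(1-\varrho^2)}\Big)E(m). \tag{1}
$$
*Conversely, for every $\varrho\in(0,1)$ there are an input with maximal correlation $\varrho$ and a task with two directions such that*
$$
E(4)\le32(1-\varrho),\qquad E^{\rm dec}(5)\ge\tfrac1{64}. \tag{2}
$$
*For each fixed $\eta<1/2$, the factor in (1) therefore has the optimal order as $\varrho\to1$.*

For white inputs, a decoupled network of twice the width comes within twice the best error. No timescale of the task enters, and the Wiener filters need not have finite order. Sharing can improve the error by a large factor over a wider decoupled network only when the past predicts some part of the future almost perfectly. The example in (2) uses a seasonal input of this kind.

The proof turns any network into a decoupled one. Deleting the off-diagonal responses is not enough, because each diagonal response may use all $m$ hidden dimensions. We show that a network can reuse its dimensions in this way only by creating crosstalk between directions. Crosstalk is pure error, so it supplies a budget for simplifying the diagonal responses.

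### The Exact Value of Sharing Is Uncomputable

Theorem 1 leaves room for an exact theory that adds the effect of sharing to the scalar prediction. The second theorem rules out any computable theory of this kind.

Call a covariance *regular* if the sequence $C_k$ is computable, $\sum_kk^2|C_k|<\infty$, and $\Phi>0$ everywhere. White inputs are regular. So are ARMA inputs with rational coefficients and no roots on the unit circle.

**Theorem 2 (uncomputability).** *Fix any regular covariance. There is an algorithm that takes a Turing machine and outputs*

- *integers $N$, $m$ and $T_0$,*
- *Wiener filters $g_1,\dots,g_N$ with rational taps that vanish from lag $T_0$ on, and*
- *rationals $\ell^-<\ell^+$,*

*with the following property for every $T_0\le T\le\infty$. If the machine halts, then $E_q(m)\le\ell^-$ for some $q$. If it does not halt, then $E_q(m)\ge\ell^+$ for all $q$.*

*In particular, no algorithm approximates $E_\infty(m)$ to a requested accuracy from the task and the width.*

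The proof passes through a problem about unitary matrices. A *grid* consists of finitely many rows, finitely many columns and a list of *squares*. A square is a choice of two distinct rows and two distinct columns, and the list may contain repetitions. Place a complex $q\times q$ unitary in every cell. Each square $f$ then carries a $2q\times2q$ block matrix $V_f$. Define
$$
\nu_q=\max_V\frac1q\sum_f\|V_f\|_1 ,
$$
where $\|\cdot\|_1$ is the sum of the singular values.

**Lemma 1 (networks solve grids).** *Fix a regular covariance. From a grid and a rational $\delta>0$ one can compute a task of the form in Theorem 2, a width $m$ and a rational $a>0$ such that*
$$
\Big|\frac{E_q(m)}{\Phi(1)}-(m-a\nu_q)\Big|\le a\delta
\qquad\text{for all }q\ge1\text{ and all }T_0\le T\le\infty .
$$

The task is a sum of slow, weakly damped oscillations, and the width is half of what storing them all would take. At each frequency the network must choose a subspace of directions to forget. Different frequencies overlap slightly, so the error depends on the relative positions of these subspaces. We arrange that dependence to be the grid objective. The main work is to show that no other use of the width does better, uniformly in $q$.

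**Lemma 2 (grids encode halting).** *From a Turing machine one can compute a grid and rationals $\nu^-<\nu^+$ as follows. If the machine halts, then $\nu_q\ge\nu^+$ for some $q$. Otherwise $\nu_q\le\nu^-$ for all $q$.*

To prove Theorem 2, apply Lemma 1 to this grid with $\delta=(\nu^+-\nu^-)/3$. The two cases give disjoint ranges for the error. Since $\Phi(1)=\sum_kC_k$ is computable, we can place rationals $\ell^-<\ell^+$ between them.

**What the limit hides.** At finite $T$, each $E_q(m)$ is the infimum of a polynomial and is computable by quantifier elimination. The decoupled error per copy is also computable in the limit. One computes the scalar optima at widths $0,\dots,T$ and allocates the width by a linear program. The uncomputable quantity is thus precisely the gain from sharing.

Two further consequences follow. No computable function of the task, width and accuracy bounds how many copies must be mixed to reach $E_\infty(m)$ within that accuracy. And no computable sequence of lower bounds, such as a semidefinite hierarchy, converges to $E_\infty(m)$ on every task. Either one, combined with the computable values $E_q(m)$, would contradict Theorem 2.

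## Related Work

**Learning dynamics of linear networks.** The optimum of a feedforward linear network is a truncated singular value decomposition (Baldi and Hornik 1989), which supports the aligned analysis of Saxe, McClelland, and Ganguli (2014). Proca et al. (2025) extend that analysis to recurrence. The closest work is Fokam, Akpevwoghene, and Dawson (2026), who prove that alignment is invariant under correlated inputs and that one hidden dimension per direction can be too few. Our results are consistent with theirs. We compare all decoupled networks with all networks.

**Memory and superposition.** François, Orvieto, and Bach (2025) bound the error of a scalar LRNN on a delay task at limited width. Elhage et al. (2022) study features that share dimensions, and Sharma et al. (2026) study such sharing across time in small recurrent networks. Those accounts center on sparse features. The sharing found here depends on second moments alone.

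**Model reduction.** Computing $E(m)$ at $T=\infty$ is frequency-weighted $H_2$ model reduction of a diagonal system. Van Dooren, Gallivan, and Absil (2008) give stationarity conditions for the unweighted multivariable problem. The formulation by inner functions used in Appendix C is also standard there (Fulcheri and Olivi 1998). Theorem 1 combines Hankel approximation (Adamjan, Arov, and Krein 1971), a rank bound in the manner of Fan and Hoffman (1954), and the angle between past and future (Helson and Szegő 1960). We know of no earlier direct-sum bound or uncomputability result for this problem. Ghane and Hassibi (2027) prove NP-hardness of scalar $H_\infty$ reduction, and Blondel and Tsitsiklis (2000) survey hardness in control.

**Undecidability from nonlocal games.** Lemma 2 rests on $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al. 2020), in the synchronous form stated by Bowen, Chapman, and Vidick (2025). Encoding a game by orthogonality relations, and rounding approximate measurements, are established techniques (Kim, Paulsen, and Schafhauser 2018; Mančinska, Spaas, and Spirig 2025). We add the reduction to grids and the realization of every grid by a width constraint on independent scalar tasks.

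## Conclusion

We asked whether the best memory for a task can be worked out one direction at a time. Up to constant factors it can, and the correlation between the input's past and future sets the constants. The exact optimum over many directions cannot be computed by any method.

These theorems concern the best attainable error and do not say that training attains it. The tasks in Theorem 2 are constructed, and their undecidable gap is small relative to the error. We leave open a finite-$T$ version of Theorem 1, and whether its dependence on $\varrho$ disappears for large $\eta$.

## A. Sharing through Rotation

This appendix proves Proposition 1.

**Step 1: White inputs reduce to a singular value decomposition.** The matrix $[W_0,W_1,\dots]$ factors through $W_y$, so it has rank at most $m$. The matrix $[G_0,G_1,\dots]$ has orthogonal rows. By the Eckart–Young theorem, keeping its $m$ longest rows gives a best approximation of rank at most $m$. Each row is geometric and takes one hidden dimension. This proves (a).

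**Step 2: A rotation lowers the error.** In (b), let $\Delta_k$ be the change in $W_k$ from the memoryless network. The error changes by
$$
2\sum_k(C_k-\lambda^k)\operatorname{tr}\Delta_k+\sum_{k,l}C_{k-l}\operatorname{tr}(\Delta_k\Delta_l^\top).
$$
Only $\Delta_0$ and $\Delta_1$ are of first order in the weight changes, and their linear coefficients vanish. So the network is a critical point.

Let $J$ be the quarter turn of the plane. Take $W_x=I$, $W_h=tJ$ and $W_y=I-\lambda tJ$. Then
$$
\Delta_0=-\lambda tJ,\qquad \Delta_1=tJ+\lambda t^2I,\qquad \Delta_2=-t^2I+O(t^3).
$$
The change in error is $2t^2\big[1-\lambda^2-2(C_2-\lambda^2)\big]+O(t^3)$. The bracket is negative by hypothesis, which proves (b).

**Step 3: No decoupled network does better.** In (c) we have $\lambda=0$ and $g_\alpha=(1-\kappa z^2)/(1-\kappa^2)$. Measure the error removed relative to the zero network.

One hidden dimension, with taps $cb^k$, removes $2c-c^2\sum_{k,l}C_{k-l}b^{k+l}$. Only even powers of $b$ occur, so the sum is at least one and the error removed is at most one. Two hidden dimensions on the same direction remove at most $\|g_\alpha\|_\Phi^2=1/(1-\kappa^2)\le2$.

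Every decoupled network of width at most two therefore removes at most $2$. The memoryless network removes exactly $2$. ∎

## B. The Direct-Sum Bound

This appendix proves Theorem 1. Let $P_+$ keep the Fourier coefficients of nonnegative index, and let $P_-=I-P_+$. For a scalar function $f$, let $\Gamma(f)=[f_{k+l}]_{k,l\ge0}$ be its Hankel matrix. We use the following classical theorem (Adamjan, Arov, and Krein 1971; Glover 1984; Peller 2003, Chapter 4), together with Kronecker's description of Hankel matrices of finite rank.

**Hankel approximation.** *Let $f$ be a real rational function without poles on the circle. Suppose at most $d$ singular values of $\Gamma(f)$ exceed $t$. Then there is a real rational $u$ with $|f-u|\le t$ on the circle such that $P_+u$ is the response of a stable scalar network of width at most $d$.*

Fix a stable network $W$ of width $m$ and a number $\delta>0$.

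**Step 1: Divide each row by its crosstalk.** By the Fejér–Riesz theorem there are real rational functions $v_\alpha$ with
$$
|v_\alpha|^2=\delta+\sum_{\beta\ne\alpha}|W_{\alpha\beta}|^2
$$
on the circle, such that $v_\alpha$ and $1/v_\alpha$ have no Fourier coefficients of positive index. Put $F=\operatorname{diag}(1/v_\alpha)W$. Then $\sum_{\beta\ne\alpha}|F_{\alpha\beta}|^2\le1$.

Multipliers of this kind do not increase width. Indeed, if $\Lambda=\sum_{j\ge0}\Lambda_jz^{-j}$ has summable coefficients, then
$$
(\Lambda W)_k=\Big(\sum_j\Lambda_jW_yW_h^j\Big)W_h^kW_x,\qquad k\ge0. \tag{B.1}
$$
Hence the block matrix $[\Gamma(F_{\alpha\beta})]_{\alpha,\beta}$ has rank at most $m$.

**Step 2: The diagonal has few large singular values.** Each $\Gamma(F_{\alpha\alpha})$ is real, symmetric and of finite rank. Let $\theta_{\alpha i}$, $1\le i\le d_\alpha$, be its eigenvalues of modulus above $\eta^{-1/2}$, with orthonormal eigenvectors $\xi_{\alpha i}$. Put $d=\sum_\alpha d_\alpha$ and define the $d\times d$ matrix
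$$
M_{\alpha i,\beta j}=\theta_{\alpha i}^{-1}\,\xi_{\alpha i}^\top\Gamma(F_{\alpha\beta})\,\xi_{\beta j}.
$$
It has rank at most $m$, and its diagonal blocks are identities.

The entries of $\Gamma(f)\xi$ are Fourier coefficients of $f(z)\xi(1/z)$. Symmetry of $\Gamma$ and Bessel's inequality give
$$
\sum_{\beta\ne\alpha}\sum_jM_{\alpha i,\beta j}^2
\le\eta\sum_{\beta\ne\alpha}\|\Gamma(F_{\alpha\beta})\xi_{\alpha i}\|^2
\le\eta\int\sum_{\beta\ne\alpha}|F_{\alpha\beta}(z)|^2|\xi_{\alpha i}(1/z)|^2\le\eta .
$$
Therefore $d^2=(\operatorname{tr}M)^2\le m\|M\|^2\le md(1+\eta)$, and so $d\le(1+\eta)m$.

**Step 3: Simplify each diagonal entry.** Apply Hankel approximation to $F_{\alpha\alpha}$ with $t=\eta^{-1/2}$, obtaining $u_\alpha$. Put
$$
w_\alpha=P_+(v_\alpha u_\alpha)=P_+(v_\alpha P_+u_\alpha).
$$
By (B.1), $w_\alpha$ is the response of a stable network of width at most $d_\alpha$. Moreover $W_{\alpha\alpha}-w_\alpha=P_+f_\alpha$, where $f_\alpha=v_\alpha(F_{\alpha\alpha}-u_\alpha)$ satisfies $|f_\alpha|\le\eta^{-1/2}|v_\alpha|$.

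For any rational $f$ without poles on the circle, the definition of $\varrho$ gives
$$
\|f\|_\Phi^2\ge\|P_+f\|_\Phi^2+\|P_-f\|_\Phi^2-2\varrho\|P_+f\|_\Phi\|P_-f\|_\Phi\ge(1-\varrho^2)\|P_+f\|_\Phi^2 .
$$
Set $c^2=1/(\eta(1-\varrho^2))$. The triangle inequality and Cauchy–Schwarz now yield
$$
\|w_\alpha-g_\alpha\|_\Phi^2\le\big(\|W_{\alpha\alpha}-g_\alpha\|_\Phi+c\|v_\alpha\|_\Phi\big)^2
\le(1+c^2)\big(\|W_{\alpha\alpha}-g_\alpha\|_\Phi^2+\|v_\alpha\|_\Phi^2\big).
$$
Since $G$ is diagonal, the right side sums over $\alpha$ to $(1+c^2)(\mathcal E(W)+N\delta)$. Letting $\delta\to0$ and taking the infimum over $W$ proves (1).

**Step 4: A seasonal input matches the bound.** Take $C_{3k}=\kappa^{|k|}$ with $0<\kappa<1$, and let all other lags vanish. The input consists of three interleaved, uncorrelated AR(1) sequences, so $\varrho=\kappa$. Take the two filters $g_\pm=z^2\pm z/4$.

In the orthonormal basis $(1,\pm1)/\sqrt2$, call the two input streams $x'$ and $x''$. With $z$ acting as the delay, the Wiener outputs are $z^2x'+zx''/4$ and $zx'/4+z^2x''$. Consider the four hidden dimensions
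$$
h_1=x'',\qquad h_2=x'+4zh_1,\qquad h_3=zh_2,\qquad h_4=z(h_3+h_1/4),
$$
with outputs $h_4-4h_1$ and $h_3/4$. The recurrence is nilpotent. The second output is exact, and the first has error $4(z^3-1)x''$. Thus $E(4)\le32(1-\kappa)$.

A decoupled network of width at most five gives some direction at most two dimensions. Its response there is $p/r$, with $\deg p\le1$ and $r=1+r_1z+r_2z^2$. Stability gives $|r_1|\le2$ and $|r|\le4$ on the circle.

The polynomial $rg_\pm-p$ has degree at most four, and its coefficient of $z^2$ is $1\pm r_1/4\ge1/2$. In $L^2(\Phi)$, the unit vector $z^2$ is orthogonal to $1,z,z^3,z^4$. Hence $\|rg_\pm-p\|_\Phi\ge1/2$, and $\|g_\pm-p/r\|_\Phi\ge1/8$. This proves (2). ∎

## C. From Grids to Recurrent Networks

This appendix proves Lemma 1. Steps 1 and 2 define the task and identify the grid objective in it. Step 3 builds a good network. Steps 4 and 5 prove the matching lower bound for white inputs and $T=\infty$. Steps 6 and 7 extend it to correlated inputs and finite $T$, and Step 8 chooses the parameters.

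There are two parameters, a large integer $\Omega$ and a small $\varepsilon$ with $1/\varepsilon$ an integer. Every $O(\cdot)$ constant, and every threshold for $\varepsilon$ being small, is computable from the grid, from $\Omega$, and from fixed rational bounds on $\min\Phi$ and $\sum k^2|C_k|$. **None depends on $q$, on $T$ or on the network.**

**Step 1: The task has one oscillation per cell and per square.** Take one direction for each row and each column. Let $\Sigma$ be diagonal, equal to $+1$ on rows and $-1$ on columns. A cell is a set of two directions and a square is a set of four. List all cells, and then all squares with their repetitions, as $S_1,\dots,S_n$.

Let $J_j$ be the coordinate projection onto $S_j$, and set
$$
(D_j,\omega_j)=\begin{cases}(J_j,\ j)&\text{for a cell},\\(\Sigma J_j,\ \Omega+j)&\text{for a square},\end{cases}
\qquad m=\sum_{j=1}^n|S_j| .
$$
Put $r=\sqrt{1-\varepsilon^4}$ and $z_j=r\exp\big(i(\varepsilon^2+\varepsilon^3\omega_j)\big)$. Extend to negative indices by $z_{-j}=\bar z_j$, $D_{-j}=D_j$ and $J_{-j}=J_j$. Unmarked sums over $j,l$ run over $\pm1,\dots,\pm n$. Define
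$$
\phi_j(z)=\frac{\varepsilon^2}{1-\bar z_jz},\qquad G=\sum_j\phi_jD_j .
$$
The filter $G$ is diagonal and has real taps. For $q$ copies we tensor all these matrices with $I_q$ and keep their names.

In the Hardy space $H^2$, the $\phi_j$ are unit vectors with $\langle f,\phi_j\rangle=\varepsilon^2f(z_j)$. Their Gram matrix is $\gamma_{jl}=\langle\phi_l,\phi_j\rangle=\varepsilon^4/(1-z_j\bar z_l)$. For positive $j,l$, expanding the denominator gives
$$
\gamma_{jl}=\frac{i\varepsilon}{\omega_j-\omega_l}+O(\varepsilon^2)\ \ (j\ne l),\qquad
\gamma_{-j,-l}=\overline{\gamma_{jl}},\qquad\gamma_{j,-l}=O(\varepsilon^2). \tag{C.1}
$$

**Step 2: The overlaps produce the grid objective.** For Hermitian matrices $0\preceq Q_j\preceq J_j$, $1\le j\le n$, define
$$
\mathcal H(Q)=\sum_{1\le j\ne l\le n}\frac{i}{\omega_j-\omega_l}\operatorname{tr}(D_jQ_jQ_lD_l).
$$
Let $Y_j$ be the block of $2Q_j-I$ that maps column directions to row directions. It is a contraction supported on $S_j$.

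For two cells, or two squares, the trace equals $\operatorname{tr}(Q_jQ_l)$. The terms $(j,l)$ and $(l,j)$ then cancel. For a cell $e$ and a square $f$, the two terms sum to
$$
\frac{-i\operatorname{tr}\big(\Sigma(Q_eQ_f-Q_fQ_e)\big)}{\omega_f-\omega_e}
=\frac{\operatorname{Im}\operatorname{tr}(Y_eY_f^*)}{\omega_f-\omega_e}.
$$
Define
$$
H_q=\max_Y\frac1q\sum_{e,f}\frac{\operatorname{Re}\operatorname{tr}(Y_eY_f^*)}{\omega_f-\omega_e}\ \ge0,
$$
where the maximum is over contractions with these supports. The objective is affine in each $Y_j$, so the maximum is attained at unitaries. Every unitary $Y_j$ comes from the projection
$$
Q_j=\frac12\begin{pmatrix}I&Y_j\\Y_j^*&I\end{pmatrix}\quad\text{on }S_j,
$$
which has rank $q|S_j|/2$. Multiplying each $Y_f$ by $i$ turns $\operatorname{Im}$ into $-\operatorname{Re}$. Hence
$$
\min_Q\mathcal H(Q)=-qH_q, \tag{C.2}
$$
and the minimum is attained at projections of these ranks.

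At most $4n$ pairs $(e,f)$ contribute, namely those where the cell lies in the square. Each trace has modulus at most $q$, and each denominator lies in $[\Omega,\Omega+n]$. Also, the maximum of $\operatorname{Re}\operatorname{tr}(V_fY_f^*)$ over contractions $Y_f$ is $\|V_f\|_1$. Therefore
$$
|\Omega H_q-\nu_q|\le4n^2/\Omega . \tag{C.3}
$$

**Step 3: A network attains this value.** Take minimizing projections in (C.2), put $Q_{-j}=\overline{Q_j}$, and let
$$
W=\sum_j\phi_j(J_j-Q_j)D_j .
$$
Term $j$ has a complex realization of dimension $q|S_j|/2$. Together with its conjugate it has a real realization of dimension $q|S_j|$. So $W$ is a stable real network of width $qm$, and $G-W=\sum_j\phi_jQ_jD_j$.

Since $|z_j-1|=O(\varepsilon^2)$, the weighted Gram matrix is
$$
\langle\phi_l,\phi_j\rangle_\Phi=\gamma_{jl}\Big(1+\sum_{k\ge1}C_k(z_j^k+\bar z_l^k)\Big)=\gamma_{jl}\big(\Phi(1)+O(\varepsilon^2)\big).
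$$
By (C.1) and (C.2), the error at $T=\infty$ is
$$
\mathcal E(W)=q\,\Phi(1)\big(m-2\varepsilon H_q+O(\varepsilon^2)\big). \tag{C.4}
$$
The same holds for $T\ge T_0:=\varepsilon^{-20}$, because $\Phi$ is bounded and the tail of each $\phi_j$ has norm $r^T=O(\varepsilon^2)$.

**Step 4: Account for the width of an arbitrary network.** We claim that every stable $W$ of width at most $qm$ satisfies
$$
\|W-G\|^2\ge q\big(m-2\varepsilon H_q-O(\varepsilon^{4/3})\big). \tag{C.5}
$$

The columns of $W$ lie in the space $\mathcal K$ of functions $W_y(I-zW_h)^{-1}x$, with $x$ complex. This subspace of $H^2(\mathbb C^{Nq})$ has dimension at most $qm$ and is invariant under the backward shift. By the Beurling–Lax theorem in its finite-dimensional form (Peller 2003, Chapter 2), $\mathcal K^\perp=BH^2(\mathbb C^{Nq})$. Here $B$ is a square rational matrix, analytic on the closed disc and unitary on the circle.

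Let $\Pi$ be the orthogonal projection onto $\mathcal K$. The matrices $B_j=B(z_j)$ are contractions. We have $(I-\Pi)f=BP_+(B^*f)$, so $(I-\Pi)\phi_jx=\phi_jBB_j^*x$. It follows that
$$
\|W-G\|^2\ge\|(I-\Pi)G\|^2=\sum_{j,l}\gamma_{jl}\operatorname{tr}(D_jB_jB_l^*D_l). \tag{C.6}
$$

The function $\beta_j=(1-\varepsilon^2\phi_j)/r$ is a Blaschke factor, with modulus one on the circle and its zero at $z_j$. Put $b=\prod_j\beta_j$. Then $H^2(\mathbb C^{Nq})$ is the orthogonal sum of the span of the $\phi_jx$ and of $bH^2(\mathbb C^{Nq})$. We compute the trace of $\Pi$ on each part.

Put $R_j=I-B_jB_j^*$, so that $0\preceq R_j\preceq I$. On the first part the trace is
$$
\sum_{j,l}(\gamma^{-1})_{lj}\gamma_{jl}\operatorname{tr}(I-B_jB_l^*)=\sum_j\operatorname{tr}R_j+O(\varepsilon^2q).
$$
Here we used $\gamma_{jj}=1$, $\gamma=I+O(\varepsilon)$ and $\gamma^{-1}=2I-\gamma+O(\varepsilon^2)$.

For the second part, put $U=P_+(\bar bB)$. Since $\|\Pi f\|=\|P_-(B^*f)\|$, the trace is
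$$
\sum_{t\ge0}\|P_-(z^tbB^*)\|^2=\sum_{t\ge0}\sum_{k>t}\|U_k\|^2=\sum_kk\|U_k\|^2=:\mathcal D(U).
$$

The two traces sum to at most $qm$. The diagonal terms of (C.6) sum to $2qm-\sum_j\operatorname{tr}(J_jR_j)$. Combining these facts gives
$$
\|W-G\|^2\ge qm+\Delta+\sum_{j\ne l}\gamma_{jl}\operatorname{tr}(D_jB_jB_l^*D_l)-O(\varepsilon^2q), \tag{C.7}
$$
where
$$
\Delta=\mathcal D(U)+\sum_j\operatorname{tr}\big((I-J_j)R_j\big).
$$
Every term of $\Delta$ is nonnegative. It measures the width spent on frequencies or directions that the task does not contain.

The sum over $j\ne l$ in (C.7) is at least $-c\varepsilon q$ for a constant $c$. If $\Delta\ge c\varepsilon q$, then (C.5) follows because $H_q\ge0$. We may therefore assume $\Delta=O(\varepsilon q)$.

**Step 5: A network that wastes little width reduces to Step 2.** Write $X\approx X'$ when the norm of the difference is $O(\varepsilon^{1/3}\sqrt q)$.

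Decompose $B=\sum_l\varepsilon^2\phi_lA_l+bU$ with constant matrices $A_l$. Evaluating at $z_j$ gives $B_j=\sum_l\gamma_{jl}A_l$. Hence $A_j=B_j+O(\varepsilon)$ in operator norm. The constant term $U_0=\int\bar bB$ is a contraction.

Fix $j$, and let $\mu$ be the Poisson measure at $z_j$, which has density $|\phi_j|^2$. For $l\ne j$,
$$
\int|1-\beta_l|^2d\mu=2-2\operatorname{Re}\beta_l(z_j)=O(\varepsilon).
$$
Thus, up to errors $O(\sqrt\varepsilon)$ in $L^2(\mu)$, we have $\varepsilon^2\phi_l=0$ for $l\ne j$, $\varepsilon^2\phi_j=1-\beta_j$, and $b=\beta_j$.

Next,
$$
\int\|U-U_0\|^2d\mu=\int\|U-U(z_j)\|^2d\mu+\|U(z_j)-U_0\|^2\le\big(1+\log\varepsilon^{-4}\big)\mathcal D(U).
$$
For the first term, compose $U$ with a disc automorphism taking $0$ to $z_j$. This turns $\mu$ into arc length and preserves $\mathcal D(U)$, which is the Dirichlet integral. For the second term, use Cauchy–Schwarz and $\sum_{k\ge1}r^{2k}/k=\log\varepsilon^{-4}$.

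Since $\mathcal D(U)=O(\varepsilon q)$, these estimates give
$$
B\approx B_j+\beta_jZ_j\quad\text{in }L^2(\mu),\qquad Z_j=U_0-B_j .
$$
Both sides have operator norm at most three, and $BB^*=I$ on the circle. Therefore
$$
I\approx B_jB_j^*+Z_jZ_j^*+\beta_jZ_jB_j^*+\bar\beta_jB_jZ_j^*\quad\text{in }L^2(\mu).
$$
The functions $1,\beta_j,\bar\beta_j$ are orthonormal in $L^2(\mu)$. So $B_jZ_j^*\approx0$ and $B_jB_j^*+Z_jZ_j^*\approx I$. These imply
$$
B_jU_0^*\approx B_jB_j^*,\qquad U_0U_0^*\approx I .
$$
Because $U_0$ is square, $U_0^*U_0\approx I$ as well. For all $j,l$ we conclude that
$$
B_jB_l^*\approx B_jU_0^*U_0B_l^*\approx(B_jB_j^*)(B_lB_l^*).
$$

Put $Q_j=J_jB_jB_j^*J_j$, so that $0\preceq Q_j\preceq J_j$. Since $\|R_j(I-J_j)\|^2\le\operatorname{tr}((I-J_j)R_j)\le\Delta$, we have $D_jB_jB_j^*\approx D_jQ_j$. Using $|\operatorname{tr}X|\le\sqrt{Nq}\,\|X\|$, we obtain
$$
\operatorname{tr}(D_jB_jB_l^*D_l)=\operatorname{tr}(D_jQ_jQ_lD_l)+O(\varepsilon^{1/3}q).
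$$
By (C.1), the sum over $j\ne l$ in (C.7) equals
$$
\varepsilon\,\mathcal H(Q_1,\dots,Q_n)+\varepsilon\,\mathcal H(\overline{Q_{-1}},\dots,\overline{Q_{-n}})+O(\varepsilon^{4/3}q).
$$
Applying (C.2) to both terms proves (C.5).

**Step 6: Remove the input correlation.** The function $\log\Phi(e^{i\theta})$ is even and twice continuously differentiable. So for some fixed integer $d$ and all $|\theta|\le\pi$,
$$
\Phi(e^{i\theta})\ge\Phi(1)e^{-d\theta^2/4}\ge\Phi(1)|\psi(e^{i\theta})|^2,\qquad\psi(z)=\Big(\frac{1+z}2\Big)^d .
$$
Let $W$ be any admissible network of width at most $qm$, with $T\ge T_0$. For a lower bound we may assume $\mathcal E(W)=O(q)$.

Multiply the error $W-G$, cut off at $T$, by $\psi(1/z)$. For $0\le k<T-d$, the resulting coefficient is $X_k-G_k^\psi$, where
$$
X_k=W_y\psi(W_h)W_h^kW_x,\qquad G^\psi=\sum_j\psi(\bar z_j)\phi_jD_j .
$$
Since $\psi(\bar z_j)=1+O(\varepsilon^2)$,
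$$
\Big(\sum_{k<T-d}\|X_k-G_k\|^2\Big)^{1/2}\le\Big(\frac{\mathcal E(W)}{\Phi(1)}\Big)^{1/2}+O(\varepsilon^2\sqrt q). \tag{C.8}
$$
The sequence $X$ is the response of a network of width at most $qm$. When $T=\infty$ that network is stable, and (C.5) applies to it.

**Step 7: Remove the finite window.** For finite $T$ the network $X$ may be unstable, and we replace it by a stable one. Put $K=\varepsilon^{-5}$. The tail of $G$ from lag $K$ on has norm $O(\varepsilon^2\sqrt q)$.

By (C.8), $\sum_{k<T-d}\|X_k\|^2=O(q)$. Averaging over consecutive blocks of length $K$, we find $t\ge K$ with $t+K\le T-d$ and
$$
\sum_{t\le k<t+K}\|X_k\|^2=O(qK/T).
$$
Stack $X_k,\dots,X_{k+t-1}$ vertically into a matrix $L_k$. The columns of all the $L_k$ lie in one real subspace $\mathcal V$ of dimension at most $qm$.

Define $A:\mathcal V\to\mathcal V$ by shifting the blocks up, inserting a zero last block, and projecting orthogonally onto $\mathcal V$. Let $F$ extract the first block. Then
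$$
\|Av\|^2+\|Fv\|^2\le\|v\|^2,\qquad\|L_{k+1}-AL_k\|\le\|X_{k+t}\| .
$$
By Cauchy–Schwarz, for $k\le K$,
$$
\|L_k-A^kL_0\|=O(K\sqrt{q/T})=O(\varepsilon^5\sqrt q).
$$

Put $X'_k=FA^kL_0$. Since $X_k=FL_k$, we get $\sum_{k<K}\|X'_k-X_k\|^2=O(\varepsilon^5q)$. Telescoping the inequality for $A$ and $F$ gives
$$
\Big(\sum_{k\ge K}\|X'_k\|^2\Big)^{1/2}\le\|A^KL_0\|\le\Big(\sum_{K\le k<T-d}\|X_k\|^2\Big)^{1/2}+O(\varepsilon^5\sqrt q).
$$
So $\|X'-G\|$ exceeds the left side of (C.8) by at most $O(\varepsilon^2\sqrt q)$. The sequence $X'$ is square summable and has a realization of dimension at most $qm$. Its minimal realization is therefore stable, and (C.5) applies to it.

**Step 8: Choose the parameters.** Steps 3 to 7 show that, uniformly in $q$ and in $T_0\le T\le\infty$,
$$
\frac{E_q(m)}{\Phi(1)}=m-2\varepsilon H_q+O(\varepsilon^{4/3}). \tag{C.9}
$$
Replace the single-copy filter $G$ by a diagonal filter with $T_0$ rational taps, at distance $O(\varepsilon^2)$ from it. This changes $\sqrt{\mathcal E(W)/q}$ by $O(\varepsilon^2)$ for every $W$, so (C.9) still holds.

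Choose $\Omega\ge8n^2/\delta$. Then choose $\varepsilon$ so small that the remainder in (C.9) is at most $\varepsilon\delta/\Omega$. With $a=2\varepsilon/\Omega$, equations (C.3) and (C.9) prove Lemma 1. ∎

## D. From Halting to Grids

This appendix proves Lemma 2. Write $\tau=\frac1q\operatorname{tr}$ and $\|X\|_\tau^2=\tau(X^*X)$.

A *game* has a finite set of questions $\mathcal X$, answers $1,\dots,A$, a distribution on pairs of questions, and a rule saying which pairs of answers win. A *strategy* consists of orthogonal projections $P_{xa}$ on some $\mathbb C^q$ with $\sum_aP_{xa}=I$ for each $x$. On questions $(x,y)$ it answers $(a,b)$ with probability $\tau(P_{xa}P_{yb})$.

**The theorem $\mathrm{MIP}^*=\mathrm{RE}$** (Ji et al. 2020; Bowen, Chapman, and Vidick 2025, Theorem 1.1). *From a Turing machine one can compute a game such that some strategy wins with probability one if the machine halts, and every strategy wins with probability at most $1/2$ otherwise.*

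**Step 1: Express the game through unconstrained projections.** Let $u,v$ range over question–answer pairs. Call $(u,v)$ *losing* if its questions occur together with positive probability and its answers lose. For arbitrary projections $P_v$ define
$$
\Delta(P)=\sum_x\Big\|I-\sum_aP_{xa}\Big\|_\tau^2+\sum_x\sum_{a\ne b}\tau(P_{xa}P_{xb})+\sum_{(u,v)\text{ losing}}\tau(P_uP_v).
$$
All terms are nonnegative, because $\tau(P_uP_v)=\|P_uP_v\|_\tau^2$. Expanding the squares gives
$$
\Delta(P)=|\mathcal X|-\sum_v\tau(P_v)+\sum_{(u,v)\in\mathcal F}\tau(P_uP_v). \tag{D.1}
$$
The list $\mathcal F$ consists of two copies of each ordered pair of distinct answers to one question, followed by the losing pairs. A perfect strategy has $\Delta=0$ and $P_uP_v=0$ throughout $\mathcal F$.

If the machine does not halt, we claim that $\Delta(P)\ge\Delta_0:=(14A^5)^{-2}$ for all projections. Fix a question and drop its index. Put $Z=\sum_aaP_a$. Partition the real line according to the nearest of $1,\dots,A$, and let $P'_a$ be the corresponding spectral projections of $Z$.

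We have $\|(Z-a)P_a\|_\tau\le A^2\sqrt\Delta$, so $\|(I-P'_a)P_a\|_\tau\le2A^2\sqrt\Delta$. The same bound holds for $\|P'_aP_b\|_\tau$ when $b\ne a$. The identity
$$
P'_a-P_a=P'_a\Big(I-\sum_bP_b\Big)+\sum_{b\ne a}P'_aP_b-(I-P'_a)P_a
$$
then gives $\|P'_a-P_a\|_\tau\le3A^3\sqrt\Delta$.

Doing this for every question produces a strategy that loses with probability at most $\Delta+6A^5\sqrt\Delta$. This is below $1/2$ when $\Delta<\Delta_0$, which proves the claim.

**Step 2: Evaluate one square.** Let the blocks of $V_f$ be unitaries $V_{11},V_{12},V_{21},V_{22}$, and put $h_f=V_{11}^*V_{12}V_{22}^*V_{21}$. The matrix $V_f^*V_f$ has diagonal blocks $2I$ and upper right block
$$
V_{11}^*V_{12}+V_{21}^*V_{22}=(I+h_f)V_{21}^*V_{22}. \tag{D.2}
$$
Each eigenvalue $h$ of $h_f$ thus gives two singular values $\sqrt{2\pm|1+h|}$, whose sum is $\sqrt{4+2|1-h|}$. Hence
$$
\frac1q\|V_f\|_1=2+(2\sqrt2-2)\,\tau(\chi(h_f)),\qquad
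\chi(h)=\frac{\sqrt{4+2|1-h|}-2}{2\sqrt2-2}. \tag{D.3}
$$
Call $\tau(\chi(h_f))$ the *score* of the square. We have $\chi(1)=0$, $\chi(-1)=1$ and $\chi(\bar h)=\chi(h)$. Since $2-|1-h|\ge|1+h|^2/4$, rationalizing the numerator of $1-\chi$ gives
$$
1-\chi(h)\ge\frac{|1+h|^2}{32-16\sqrt2}\ge\frac{|1+h|^2}{10}. \tag{D.4}
$$

**Step 3: Express the game through scores.** Put $X_v=I-2P_v$. Then $\tau(\chi(X_v))=\tau(P_v)$ and $\tau(\chi(-X_v))=1-\tau(P_v)$. Define
$$
\pi_{uv}=\tau(P_u)+\tau(P_v)-\tau(\chi(X_uX_v)).
$$
We claim that $2\pi_{uv}\ge\tau(P_uP_v)$, and that $\pi_{uv}=0$ when $P_uP_v=0$.

By Jordan's lemma, two projections split into common blocks of dimension one or two. A one-dimensional block contributes $2$ to $q\pi_{uv}$ if both projections equal one there, and $0$ otherwise. On an irreducible two-dimensional block, they project onto lines at an angle $\theta\in(0,\pi/2)$. Their product has trace $\cos^2\theta$, and $X_uX_v$ has eigenvalues $e^{\pm2i\theta}$. By (D.4), the block contributes at least $\frac45\cos^2\theta$. No such block occurs when $P_uP_v=0$. This proves the claim.

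Now set
$$
\mathcal S(X)=\sum_v\tau(\chi(X_v))+2\sum_{(u,v)\in\mathcal F}\tau\big(\chi(-X_u)+\chi(-X_v)+\chi(X_uX_v)\big)
$$
and $\mathcal S^*=|\mathcal X|+4|\mathcal F|$. By (D.1) and the claim,
$$
\mathcal S(X)=\sum_v\tau(P_v)+4|\mathcal F|-2\sum_{\mathcal F}\pi_{uv}\le\mathcal S^*-\Delta(P). \tag{D.5}
$$
A perfect strategy attains $\mathcal S^*$.

**Step 4: Build the grid.** The columns are $0$, $\bullet$ and one column for each $v$. The rows are $0$, $1$ and two rows $v',v''$ for each $v$. The intended entries are shown below, and all other cells hold $I$.

| | $0$ | $\bullet$ | $v$ |
|---|---|---|---|
| $0$ | $I$ | $I$ | $I$ |
| $1$ | $I$ | $-I$ | $X_v$ |
| $v'$ | $I$ | $X_v$ | $-X_v$ |
| $v''$ | $I$ | $-X_v$ | $-I$ |

The *scoring squares* use rows $0$ and $1$. The column pairs $\{0,v\}$, $\{\bullet,v\}$ and $\{u,v\}$ have scores $\tau(\chi(X_v))$, $\tau(\chi(-X_v))$ and $\tau(\chi(X_uX_v))$. Include them with the multiplicities they have in $\mathcal S$, omitting the zero terms $\chi(X_vX_v)$. Let $n_s$ be their number.

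The *checking squares* are $\{0,1\}\times\{0,\bullet\}$ and, for each $v$,
$$
\{1,v'\}\times\{0,v\},\quad\{0,v'\}\times\{\bullet,v\},\quad\{v',v''\}\times\{0,\bullet\},
$$
$$
\{0,v''\}\times\{0,v\},\quad\{1,v''\}\times\{\bullet,v\}.
$$
Let $n_c$ be their number, and include each one $M=\lceil1200n_s^2/\Delta_0\rceil$ times.

With the intended entries, (D.2) vanishes on every checking square, so each scores one. If the machine halts, a perfect strategy therefore gives total score $Mn_c+\mathcal S^*$.

**Step 5: Other entries cannot close the gap.** Suppose the machine does not halt, and fill the grid with arbitrary unitaries. Multiplying a row on the left, or a column on the right, by a unitary preserves all scores. We may therefore assume that row $0$ and column $0$ hold identities.

Let $\xi$ be the largest value of $\|I+h_f\|_\tau$ over the checking squares. By (D.4), their total score is at most $Mn_c-M\xi^2/10$. By (D.2), applied to the checking squares in the order listed, each of
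$$
I+V_{1\bullet},\quad V_{1v}+V_{v'v},\quad V_{v'\bullet}+V_{v'v},\quad V_{v'\bullet}+V_{v''\bullet},
$$
$$
I+V_{v''v},\quad V_{1\bullet}^*V_{1v}+V_{v''\bullet}^*V_{v''v}
$$
has norm at most $\xi$. The second, third and fourth give $\|V_{v''\bullet}+V_{1v}\|_\tau\le3\xi$. Substituting this, the first and the fifth into the sixth gives $\|V_{1v}^*-V_{1v}\|_\tau\le6\xi$.

Round each eigenvalue $x$ of $V_{1v}$ to the nearer of $\pm1$. It moves by at most $|x^2-1|=|x-\bar x|$. This produces a Hermitian unitary $X_v$ with $\|X_v-V_{1v}\|_\tau\le6\xi$.

Replace each $V_{1v}$ by $X_v$ and $V_{1\bullet}$ by $-I$. In a scoring square at most two blocks change, so $\|V_f\|_1/q$ changes by at most $12\xi$. By (D.3), its score changes by at most $15\xi$. By (D.5) and Step 1, the original total score is therefore at most
$$
Mn_c+\mathcal S^*-\Delta_0+15n_s\xi-\frac{M\xi^2}{10}
\le Mn_c+\mathcal S^*-\Delta_0+\frac{563n_s^2}{M}
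\le Mn_c+\mathcal S^*-\frac{\Delta_0}2 .
$$
This holds for every $q$. By (D.3), $\nu_q$ is a computable increasing affine function of the best total score. Choosing rationals $\nu^-<\nu^+$ inside the resulting gap proves Lemma 2. ∎
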